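# Minty solutions of discontinuous $P_*$-complementarity problems and the dimension of the discontinuity set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly feasible complementarity problem with a continuous $P_*$-map is solvable. We ask how much discontinuity can be allowed when solutions are understood in the sense of Minty. Let the map satisfy the $P_*$-inequality with constant $\rho=1+\tau>1$. A Minty solution exists with constant $\rho$ if the discontinuity set has topological dimension at most zero, and with constant $\rho^3$ if it has dimension at most one. We construct examples showing that no constant below $\rho^3$ works in the second case for all numbers $n$ of variables, and that for every $n\ge3$ a two-dimensional discontinuity set can exclude every finite constant.

*Keywords:* Complementarity problems; $P_*$-maps; Minty solutions; Exceptional families; Topological dimension

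## 1. Introduction

Let $F$ be a function from $R^n_+$ into $R^n$. The nonlinear complementarity problem (NCP) asks for a point $u$ such that
$$u\ge0,\qquad F(u)\ge0,\qquad u^{\mathrm T}F(u)=0 .$$
It is *strictly feasible* if $F(\hat x)>0$ for some $\hat x\ge0$. Write $a\circ b$ for the componentwise product of two vectors, and for $\rho\ge1$ put
$$\Psi_\rho(a)=\rho\sum_{a_i>0}a_i+\sum_{a_i<0}a_i .$$
We call $F$ a *$P_*$-map of order $\rho$* if
$$\Psi_\rho\big((x-y)\circ(F(x)-F(y))\big)\ge0\tag{1}$$
for all $x,y$ in its domain. Here $\rho=1+\tau$ in the notation of [18], and $\rho=1+4\kappa$ in that of Kojima et al. [11]. The maps of order 1 are the monotone maps.

For continuous $F$, strict feasibility is known to imply solvability when $F$ is monotone (Moré [14]), pseudo-monotone (Karamardian [9]), quasi-monotone (Hadjisavvas and Schaible [4]) or a $P_*$-map (Zhao and Han [16]). Zhao and Isac [17] and Zhao and Sun [18] treated the larger classes of quasi-$P_*$- and $P(\tau,\alpha,\beta)$-maps. The results of [18] also cover the generalized complementarity problem (GCP)
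$$g(x)\ge0,\qquad f(x)\ge0,\qquad g(x)^{\mathrm T}f(x)=0 .$$
They are proved by degree theory, and so depend on continuity from the outset.

In the monotone theory continuity has a smaller role. A monotone map may jump over zero, but a strictly feasible problem always has a point $u\ge0$ with $(x-u)^{\mathrm T}F(x)\ge0$ for all $x\ge0$. This goes back to Minty [13] and to Debrunner and Flor [3]. Continuity is needed only afterwards, at the single point $u$. Minty's inequality is solvable on compact convex sets for all properly quasi-monotone maps [2], and John [8] showed that this property characterizes them. Aussel and Hadjisavvas [1] weakened the continuity required of quasi-monotone maps, and He [5] obtained Minty solutions for separable maps with quasi-monotone components. These results do not cover $P_*$-maps, which need be neither quasi-monotone nor separable.

In this paper we determine, in terms of the dimension of the discontinuity set, how far continuity can be removed from the $P_*$ existence theorem. We call $u\ge0$ a *Minty solution of order $\sigma\ge1$* if
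$$\Psi_\sigma\big((x-u)\circ F(x)\big)\ge0\quad\text{for all }x\ge0 .\tag{2}$$
The condition becomes weaker as $\sigma$ grows. For $\sigma\ge\rho$ it says exactly that $u$ solves the complementarity problem for some set-valued $P_*$-extension of $F$ of order $\sigma$. If $F$ is continuous at $u$, then $u$ solves NCP.

Let $F$ be a strictly feasible $P_*$-map of order $\rho>1$, and let $E(F)$ be its set of discontinuities. We prove the following.

* If $\dim E(F)\le0$, there is a Minty solution of order $\rho$.
* If $\dim E(F)\le1$, there is a Minty solution of order $\rho^3$. Every smaller order fails for some $n$, with $E(F)$ contained in a polygonal line.
* For every $n\ge3$ there may be no Minty solution of any order, with $E(F)$ contained in a two-dimensional plane.

The examples are defined on all of $R^n$, and $\rho$ may be arbitrarily close to 1. With $g$ the identity, they satisfy every hypothesis of Theorems 3.1–3.3 of [18] except continuity of $f$. They are built on finite data that are consistent in pairs but cannot be completed. A combinatorial analogue of this is known for unique sink orientations; see Marques [12].

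Section 2 contains an alternative theorem for discontinuous maps and the existence results that follow from it. The examples are constructed in Section 3, and Section 4 gives conclusions.

## 2. An alternative theorem for discontinuous $P_*$-maps

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto a closed convex set $X$, $e_i$ for the unit coordinate vectors and $e$ for their sum. Let $\mathcal D_\rho$ be the set of diagonal matrices with diagonal entries in $[1,\rho]$. Then
$$\Psi_\rho(x\circ y)=\max_{D\in\mathcal D_\rho}x^{\mathrm T}Dy .\tag{3}$$
The symbol $\dim$ denotes covering dimension. Thus $\dim Z\le d$ means that every finite open cover of $Z$ has a finite open refinement in which no point lies in more than $d+1$ members. We need three topological lemmas.

**Lemma 2.1** (see Hurewicz and Wallman [6]). *If $Z\subset E\subset R^n$, then $\dim Z\le\dim E$. A subset of $R^n$ with empty interior has dimension at most $n-1$.*

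**Lemma 2.2** (Brouwer; see [6]). *A continuous map of a compact box into itself has a fixed point. A continuous injection of $R^n$ into $R^n$ is an open map.*

The third lemma is of a standard type in selection theory (compare Uspenskij [15]). We prove the case that we use.

**Lemma 2.3.** *Let $Z$ be a compact metric space. For $u\in Z$ let $W(u)\subset R^n$ be nonempty, and suppose that $\{(u,w):w\in W(u)\}$ is open in $Z\times R^n$. Assume that $\dim Z\le0$, or that $\dim Z\le1$ and every $W(u)$ is path connected. Then there is a continuous $w:Z\to R^n$ with $w(u)\in W(u)$ for all $u$.*

**Proof.** Choose a finite open cover $\{V_a\}$ of $Z$ and vectors $w_a$ such that $w_a\in W(u)$ for all $u\in\overline V_a$. If $\dim Z\le0$, a refinement into disjoint open sets gives a locally constant selection.

In the other case, for each $p\in Z$ and all $a,b$ with $p\in\overline V_a\cap\overline V_b$, join $w_a$ to $w_b$ by a path in $W(p)$. Choose an open neighborhood $N_p$ of $p$ that misses every $\overline V_a$ not containing $p$, and is so small that these finitely many paths lie in $W(u)$ for all $u\in N_p$. Take a finite open cover $\{O_k\}$ with $O_k\subset V_{a(k)}\cap N_{p(k)}$, such that no point lies in three members.

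If $k<l$ and $O_k$ meets $O_l$, then $p(k)\in\overline V_{a(k)}\cap\overline V_{a(l)}$. Hence there is a path $\gamma_{kl}:[0,1]\to R^n$ from $w_{a(k)}$ to $w_{a(l)}$ which lies in $W(u)$ for all $u\in O_k$. Let $\{\chi_k\}$ be a partition of unity subordinate to $\{O_k\}$. Put $w(u)=w_{a(k)}$ where $\chi_k=1$, and, for the pairs just considered, $w(u)=\gamma_{kl}(\chi_l(u))$ where $\chi_k+\chi_l=1$. These formulas are continuous on finitely many closed sets covering $Z$, and they agree on the overlaps. □

The next lemma explains the meaning of (2).

**Lemma 2.4.** *Let $F:R^n_+\to R^n$ be a $P_*$-map of order $\rho$, and let $u\ge0$.*

(a) *If $u$ is a Minty solution of some order and $F$ is continuous at $u$, then $u$ solves NCP.*

(b) *Let $\sigma\ge\rho$. Then $u$ is a Minty solution of order $\sigma$ if and only if, for some $v\ge0$ with $u^{\mathrm T}v=0$, the graph of $F$ with $(u,v)$ adjoined satisfies the $P_*$-inequality of order $\sigma$.*

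**Proof.** (a) Put $x=u+te_i$ in (2) and let $t\downarrow0$. This gives $F_i(u)\ge0$. If $u_i>0$, letting $t\uparrow0$ gives $F_i(u)\le0$.

(b) If (2) holds, take $v=0$. Conversely, for $x\ge0$ we have
$$(x-u)\circ F(x)=(x-u)\circ(F(x)-v)+x\circ v\ge(x-u)\circ(F(x)-v),$$
and $\Psi_\sigma$ is nondecreasing in each variable. □

For $x\ne u$ define the open convex cone
$$C(u,x)=\{w:\ (x-u)^{\mathrm T}Dw>0\text{ for all }D\in\mathcal D_\rho\}.$$
It contains $x-u$. The exponent 3 comes from the following lemma.

**Lemma 2.5.** *Let $F$ be a $P_*$-map of order $\rho$. If $\Psi_{\rho^3}((x-u)\circ F(x))<0$ and $\Psi_{\rho^3}((x'-u)\circ F(x'))<0$, then $C(u,x)$ meets $C(u,x')$.*

**Proof.** The compact convex sets $\mathcal D_\rho(x-u)$ and $\mathcal D_\rho(x'-u)$ do not contain 0. If the cones are disjoint, the separation theorem shows that 0 lies in the convex hull of the union of these sets. Thus $\lambda D(x-u)+(1-\lambda)D'(x'-u)=0$ with $0<\lambda<1$ and $D,D'\in\mathcal D_\rho$. Hence $u-x'=T(x-u)$, where $T$ is a positive diagonal matrix of condition number at most $\rho^2$. It follows that
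$$x-x'=(I+T)(x-u),\qquad x'-x=(I+T^{-1})(x'-u).$$
By (1) and (3) there is $D''\in\mathcal D_\rho$ such that
$$\begin{aligned}0&\le(x-x')^{\mathrm T}D''(F(x)-F(x'))\\&=(x-u)^{\mathrm T}(I+T)D''F(x)+(x'-u)^{\mathrm T}(I+T^{-1})D''F(x').\end{aligned}$$
The matrices $(I+T)D''$ and $(I+T^{-1})D''$ have condition number at most $\rho^3$, so they are positive multiples of members of $\mathcal D_{\rho^3}$. Both terms in the last line are therefore negative, a contradiction. □

We adapt to (2) the notion of an exceptional family, for which see [7,18].

**Definition 2.1.** A sequence $u^r\in[0,r]^n$, $r=1,2,\dots$, is a *Minty exceptional family of order $\sigma$* if $\|u^r\|\to\infty$ and
$$\Psi_\sigma\big((x-u^r)\circ F(x)\big)\ge0\quad\text{for all }x\in[0,r]^n .\tag{4}$$

**Theorem 2.1.** *Let $F:R^n_+\to R^n$ be a $P_*$-map of order $\rho$. Suppose that*
$$\dim E(F)\le0\ \text{ and }\ \sigma=\rho,\qquad\text{or}\qquad\dim E(F)\le1\ \text{ and }\ \sigma=\rho^3.\tag{5}$$
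*Then $F$ has a Minty solution of order $\sigma$ or a Minty exceptional family of order $\sigma$.*

**Proof.** It suffices to find, for each $r$, a point $u^r\in X=[0,r]^n$ satisfying (4). Indeed, unless $\|u^r\|\to\infty$, the sequence has a cluster point, and this point satisfies (2).

Suppose that no such point exists for some $r$. By compactness there are $x^1,\dots,x^m\in X$ and $c>0$ such that the relatively open sets
$$U_j=\{u\in X:\ \Psi_\sigma((x^j-u)\circ F(x^j))<-c\}$$
cover $X$. Put $\varepsilon=c/(\rho r\sqrt n)$. Let $Z$ be the set of points of $X$ having no neighborhood in $X$ on which the oscillation of $F$ is less than $\varepsilon$. It is a compact subset of $E(F)$.

On $X\setminus Z$, a partition of unity gives a continuous map $\widetilde F$ with $\|\widetilde F-F\|<\varepsilon$. Let $u\in U_j\setminus Z$. By (1) and (3) there is $D\in\mathcal D_\rho$ with
$$(x^j-u)^{\mathrm T}DF(u)\le(x^j-u)^{\mathrm T}DF(x^j)<-c .$$
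For this $D$, the choice of $\varepsilon$ gives
$$(x^j-u)^{\mathrm T}D\widetilde F(u)<0 .\tag{6}$$

Near $Z$ we use a different field. For $u\in X$, let $W(u)$ be the union of the cones $C(u,x^j)$ over all $j$ with $u\in U_j$. These sets are nonempty and their graph is open. If $\sigma=\rho^3$, any two cones in the union meet by Lemma 2.5, so $W(u)$ is path connected. In both cases of (5), Lemmas 2.1 and 2.3 give a continuous selection $w$ on $Z$. Extend it continuously to $X$. The set $O=\{u\in X:w(u)\in W(u)\}$ is open in $X$ and contains $Z$.

Choose a continuous $\chi:X\to[0,1]$ that equals 1 near $Z$ and 0 outside $O$. (If $Z$ is empty, take $w=0$ and $\chi=0$.) Then $H=\chi w-(1-\chi)\widetilde F$ is continuous on $X$. By Lemma 2.2 the projection equation $u=\Pi_X(u+H(u))$ has a solution. Since $X$ is a box,
$$(x-u)\circ H(u)\le0\quad\text{for all }x\in X .\tag{7}$$

Choose $j$ with $u\in U_j$. If $\chi(u)>0$, choose it so that also $w(u)\in C(u,x^j)$. If $\chi(u)<1$, take $D$ from (6), and otherwise take $D=I$. In every case $(x^j-u)^{\mathrm T}DH(u)>0$, which contradicts (7). □

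**Corollary 2.1.** *A strictly feasible $P_*$-map of order $\rho$ that satisfies (5) has a Minty solution of order $\sigma$.*

**Proof.** Let $\hat x$ be strictly feasible. For large $r$, (4) gives
$$0\le\Psi_\sigma((\hat x-u^r)\circ F(\hat x))\le\sigma\hat x^{\mathrm T}F(\hat x)-(u^r)^{\mathrm T}F(\hat x).$$
Since $F(\hat x)>0$, there is no Minty exceptional family. □

In one or two variables the dimension hypothesis holds automatically. The argument follows the idea of Kenderov's generic continuity theorem for monotone maps [10].

**Corollary 2.2.** *An arbitrary strictly feasible $P_*$-map of order $\rho$ on $R^n_+$ has a Minty solution of order $\rho$ if $n=1$, and of order $\rho^3$ if $n=2$.*

**Proof.** By Lemma 2.1 and Corollary 2.1, it suffices to show that $E(F)$ has empty interior.

Let $p+[-2r,2r]^n\subset R^n_+$ and $u\in p+[-r,r]^n$. Some vertex $x$ of the larger cube satisfies $(x_i-u_i)F_i(u)\ge r|F_i(u)|$ for all $i$. Then (1) and (3) give $\|F(u)\|_1\le3\rho\|F(x)\|_1$. Thus $F$ is locally bounded in the open orthant.

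Let $U$ be a nonempty open set on which $\|F\|_\infty\le b$, and let $\eta>0$. Choose $x\in U$ with $F_1(x)>\sup_UF_1-\eta$. Consider the nonempty open set of $x'\in U$ such that $x'_1>x_1$ and $|x'_j-x_j|<\eta(x'_1-x_1)$ for $j\ne1$. There (1) gives $F_1(x')\ge F_1(x)-2n\rho b\eta$, so the oscillation of $F_1$ is at most $(1+2n\rho b)\eta$. Repeating this for the other components, we find a nonempty open subset of $U$ on which the oscillation of $F$ is as small as we please. By Baire's theorem the continuity points are dense. □

The result transfers to GCP under the assumptions on $g$ made in [18].

**Corollary 2.3.** *Let $f,g:R^n\to R^n$. Let $g$ be continuous and injective, and let the preimage under $g$ of every bounded subset of $R^n_+$ be bounded. Suppose that $\Psi_\rho((g(x)-g(y))\circ(f(x)-f(y)))\ge0$ for all $x,y$, that $g(\hat x)\ge0$ and $f(\hat x)>0$ for some $\hat x$, and that (5) holds for $E(f)$. Then there is $x^*$ with $g(x^*)\ge0$ such that*
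$$\Psi_\sigma\big((g(x)-g(x^*))\circ f(x)\big)\ge0\quad\text{whenever }g(x)\ge0 .$$
*If $f$ is continuous at $x^*$, then $x^*$ solves GCP.*

**Proof.** By Lemma 2.2, $g$ is a homeomorphism onto an open set. The set $g(R^n)\cap R^n_+$ is nonempty, open and closed in $R^n_+$, so it equals $R^n_+$. Apply Corollary 2.1 and Lemma 2.4(a) to $F=f\circ g^{-1}$ (composition), noting that $E(F)\subset g(E(f))$. □

## 3. Unsolvability of discontinuous complementarity problems

We now show that the constants and the dimension bound in Corollary 2.1 are best possible. Fix $\rho>1$ and put $\theta=(\rho-1)/(\rho+1)$, so that
$$\Psi_\rho(a)\ge0\iff e^{\mathrm T}a+\theta\|a\|_1\ge0 .\tag{8}$$

The order $\rho$ cannot be lowered even for continuous maps. The map $F(x)=(\rho(1-x_2),\,x_1-1)$ is a strictly feasible $P_*$-map of order $\rho$. Its only solution is $u=(1,1)$, and (2) at $x=(2,2)$ requires $\sigma\ge\rho$.

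The other two sharpness results use a common construction. It extends finite data on a curve or a plane to a $P_*$-map that is continuous everywhere else.

**Lemma 3.1.** *Let $V$ be a linear subspace of $R^n$ containing a positive vector. Let $S\subset R^n$ be closed and homeomorphic to $R^{\,n-\dim V}$, and suppose that for some $c>0$,*
$$\Psi_\rho((s-s')\circ y)\ge c\,\|s-s'\|\,\|y\|\quad\text{for all }s,s'\in S,\ y\in V.\tag{9}$$
*Let $(s^k,z^k)\in S\times R^n$ be a nonempty finite family with distinct points $s^k>0$, such that*
$$\Psi_\rho((s^k-s^l)\circ(z^k-z^l))\ge0\quad\text{for all }k,l.\tag{10}$$
*Then there is a strictly feasible $P_*$-map $F:R^n\to R^n$ of order $\rho$ with $E(F)\subset S$ and with the following property. For every $\sigma$, each Minty solution $u$ of order $\sigma$ satisfies*
$$u\in S\quad\text{and}\quad\Psi_\sigma((s^k-u)\circ z^k)\ge0\ \text{ for all }k.\tag{11}$$

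**Proof.** Multiplying all $z^k$ by one positive number, we may assume that $\|z^k\|\le\min\{1,c/\rho\}$. Let $\bar s$ be one of the points $s^k$.

*Step 1: An auxiliary map.* Let $\pi$ be the projection onto $[-1,1]^n$, and put
$$\phi(y)=y-\pi(y),\qquad\mu(y)=\min\{1,\|\phi(y)\|\},\qquad\omega(y)=\phi(y)+\varepsilon\mu(y)^2\pi(y),$$
where $\varepsilon=1/(8n\rho^2)$. The map $\omega$ vanishes on $[-1,1]^n$. For two points $y,y'$, let $\Delta$ denote the value at $y$ minus the value at $y'$, and let $\bar\mu=\max\{\mu(y),\mu(y')\}$. We claim that for every $D\in\mathcal D_\rho$,
$$\Delta\omega^{\mathrm T}D\,\Delta y\ \ge\ Q(y,y'):=\tfrac12\|\Delta\phi\|^2+\tfrac{\varepsilon}{2}\bar\mu^2\|\Delta\pi\|^2 .\tag{12}$$

We may assume that $\bar\mu=\mu(y)$. Then
$$\Delta\omega=\Delta\phi+\varepsilon\bar\mu^2\Delta\pi+\varepsilon\,\Delta(\mu^2)\,\pi(y').$$
Since $\Delta y=\Delta\phi+\Delta\pi$ and $\Delta\phi\circ\Delta\pi\ge0$, the first two terms contribute at least $2Q(y,y')$ to the left side of (12). Also $0\le\Delta(\mu^2)\le2\bar\mu\|\Delta\phi\|$ and $\|\pi(y')\|\le\sqrt n$. Hence the contribution of the third term has absolute value at most
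$$\begin{aligned}2\varepsilon\rho\sqrt n\,\bar\mu\|\Delta\phi\|\big(\|\Delta\phi\|+\|\Delta\pi\|\big)&\le(2\varepsilon\rho\sqrt n+2\varepsilon\rho^2n)\|\Delta\phi\|^2+\tfrac\varepsilon2\bar\mu^2\|\Delta\pi\|^2\\&\le Q(y,y').\end{aligned}$$
This proves (12).

*Step 2: Definition of $F$.* For $0\le t\le1$ define $\Phi_t:S\times V\to R^n$ by $\Phi_t(s,y)=s+\omega(y)+ty$. Given $(s,y)$ and $(s',y')$, condition (9) provides $D\in\mathcal D_\rho$ with $(s-s')^{\mathrm T}D\Delta y\ge0$. For this $D$, (12) yields
$$\big(\Phi_t(s,y)-\Phi_t(s',y')\big)^{\mathrm T}D\,\Delta y\ge Q(y,y')+t\|\Delta y\|^2.\tag{13}$$
Taking $(s',y')=(\bar s,0)$, we obtain
$$\rho\,\|\Phi_t(s,y)-\bar s\|\,\|y\|\ge\tfrac12\|\phi(y)\|^2,\qquad\text{where }\ \|\phi(y)\|\ge\|y\|-\sqrt n .$$
So preimages of bounded sets under $\Phi_t$ are bounded, uniformly in $t$. For $t>0$, (13) shows that $\Phi_t$ is injective. Its domain is homeomorphic to $R^n$, so its image is open by Lemma 2.2. The image is also closed, and hence equals $R^n$. Letting $t\to0$, we see that $\Phi_0$ is onto.

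If $x\notin S$ and $x=s+\omega(y)$ with $(s,y)\in S\times V$, then $\mu(y)>0$, and $y$ is unique by (13). Put $F(x)=y$. By uniqueness and the bound on preimages, $F$ is continuous on $R^n\setminus S$. Fix $y^0\in V$ with $\|y^0\|_\infty=1$. Put $F(s^k)=z^k$, and $F=y^0$ on the rest of $S$. Every $x$ other than the points $s^k$ now has the form
$$x=s+\omega(y),\qquad s\in S,\quad y=F(x)\in V,\quad\|y\|\ge1 .\tag{14}$$

*Step 3: The $P_*$-inequality.* For two points of the form (14) it follows from (13). For two of the points $s^k$ it is (10). For $x$ as in (14) and a point $s^k$, choose by (9) a matrix $D\in\mathcal D_\rho$ with $(s-s^k)^{\mathrm T}Dy\ge c\|s-s^k\|$. Since $\rho\|z^k\|\le c$, we have $(s-s^k)^{\mathrm T}D(y-z^k)\ge0$. Since $\omega(z^k)=0$, (12) gives $\omega(y)^{\mathrm T}D(y-z^k)\ge0$. Adding these inequalities proves (1).

*Step 4: Feasibility and Minty solutions.* Take $y\in V$ with $y>e$, and put $\hat x=\bar s+\omega(y)>0$. If $\hat x$ were in $S$, the pairs $(\bar s,y)$ and $(\hat x,0)$ would violate (13). Thus $F(\hat x)=y>0$.

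Suppose that $u\notin S$ is a Minty solution. By Lemma 2.4(a), the nonzero vector $y=F(u)$ satisfies $y\ge0$ and $u\circ y=0$. Then $(u-\bar s)^{\mathrm T}Dy=-\bar s^{\mathrm T}Dy<0$ for all $D\in\mathcal D_\rho$, contrary to (13) with $(s',y')=(\bar s,0)$. So every Minty solution lies in $S$. The rest of (11) is (2) at $x=s^k$. □

Conditions (9)–(11) are unchanged by a common translation of $S$, $u$ and the points $s^k$. We may therefore ignore the requirement $s^k>0$ when applying the lemma.

**Theorem 3.1.** *Let $\rho>1$ and $1\le\sigma<\rho^3$. For some $n$ depending on $\rho$ and $\sigma$, there is a strictly feasible $P_*$-map $F:R^n\to R^n$ of order $\rho$ that is continuous outside a polygonal line and has no Minty solution of order $\sigma$.*

**Proof.** We place on a curve a chain of points with slowly decreasing weights, each of which excludes the piece of curve ahead of it. One further point excludes the beginning of the curve.

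*Step 1: Constants.* We may assume that $\sigma\ge\rho$. Choose $R\in(1,\rho)$ with $\sigma<\rho R^2$, and then $b$ with $1/(\rho R)<b<R/\sigma$. For $0\le\lambda\le1$ and $r\ge1$ put
$$A(\lambda)=1+(R-1)\lambda,\qquad B(\lambda)=R-(R-1)\lambda,\qquad h_r(\lambda)=rbB(\lambda)-A(\lambda).$$
Both $A$ and $B$ take values in $[1,R]$. The functions $h_r$ are decreasing, and
$$h_\rho(0)>0,\qquad h_\sigma(1)<0,\qquad h_\rho\ge-(R-\rho b)>-R .$$
The number $q=(R-\rho b)/(\rho-bR)$ lies in $(0,1)$, because the numerator is positive and the denominator exceeds it by $(\rho-R)(1+b)$. Choose successively positive integers $L$, $J$ and $N>J$ such that
$$\eta:=h_\rho(1/L)>0,\qquad q^{J/L}\le\frac{\eta^2}{R^2},\qquad h_\sigma\Big(\frac{N-J}{N+L}\Big)<0 .\tag{15}$$

To each index $k\in\{0,1,\dots,N,*\}$ assign a number $t_k$, an interval $I_k$ and a weight $m_k$:

| index | $t_k$ | $I_k$ | $m_k$ |
|---|---|---|---|
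| $0\le k<N$ | $k$ | $[k,k+1]$ | $q^{k/L}$ |
| $N$ | $N$ | $[N,\infty)$ | $q^{N/L}$ |
| $*$ | $N+L$ | $(-\infty,N-J]$ | $\eta\,m_{N-J}/R$ |

By (15),
$$\eta m_k\ge Rm_*\quad(0\le k\le N-J),\qquad\eta m_*\ge Rm_N .\tag{16}$$

*Step 2: The curve and the data.* Let $n=2(N+2)$, and give each index its own pair of coordinates. Let $\gamma(t)$, $-\infty<t<\infty$, be the polygonal line with $\gamma(0)=0$ whose $k$th pair has derivative $(R,-1)$ on $I_k$ and $(1,-R)$ elsewhere. The $k$th pair of $\gamma(t)-\gamma(t')$ is $(t-t')(A(\lambda),-B(\lambda))$, where $\lambda$ is the fraction of the interval between $t$ and $t'$ that lies in $I_k$.

Let $S$ be the image of $\gamma$. Let $V=\nu^\perp$ with $\nu=(1,-1,\dots,1,-1)$, so that $e\in V$. For $y\in V$, the positive entries of $\nu\circ y$ sum to $\|y\|_1/2$ and the negative ones to $-\|y\|_1/2$. Hence
$$\Psi_\rho\big((\gamma(t)-\gamma(t'))\circ y\big)\ge\tfrac12(\rho-R)\,|t-t'|\,\|y\|_1 .$$
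Since $\sqrt n\,|t-t'|\le\|\gamma(t)-\gamma(t')\|\le R\sqrt n\,|t-t'|$, the set $S$ is closed and homeomorphic to a line, and (9) holds.

Put $s^k=\gamma(t_k)$. Let $z^k$ vanish outside the $k$th pair, where it equals $m_k(1,b)$ if $k\neq *$ and $-m_*(1,b)$ if $k=*$. We say that an index $k\ne*$ *faces* $t$ if $t>t_k$, and that $*$ faces $t$ if $t<t_*$. For $t\ne t_k$, let $\lambda$ be the fraction of the interval between $t$ and $t_k$ that lies in $I_k$. Then
$$\frac{\Psi_r((s^k-\gamma(t))\circ z^k)}{|t-t_k|}=\begin{cases}m_k\,h_r(\lambda)&\text{if $k$ faces $t$},\\ m_k\,(rA(\lambda)-bB(\lambda))&\text{otherwise.}\end{cases}\tag{17}$$

*Step 3: Verification of (10).* The vectors $z^k$ have disjoint supports. So the left side of (10), divided by $|t_k-t_l|$, is the sum of two terms of the form (17) with $r=\rho$.

* If $0\le k<l\le N$, the sum is at least $m_kh_\rho(1/(l-k))+m_l(\rho-bR)$. For $l-k\ge L$ both terms are positive. For $l-k<L$ we have $m_l\ge qm_k$, and the sum is nonnegative by the definition of $q$.
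* If $k\le N-J$ and $l=*$, the sum is at least $\eta m_k-Rm_*\ge0$, by (16).
* If $N-J<k<N$ and $l=*$, the sum is at least $\eta m_k+h_\rho(0)m_*>0$.
* If $k=N$ and $l=*$, the sum is at least $-Rm_N+\eta m_*\ge0$, by (16).

*Step 4: Every point of $S$ violates (11).* If $t>0$, some $k\in\{0,\dots,N\}$ faces $t$ with $\lambda=1$. If $t\le0$, then $*$ faces $t$ with
$$\lambda=\frac{N-J-t}{N+L-t}\ge\frac{N-J}{N+L}.$$
In both cases (17) is negative for $r=\sigma$. Lemma 3.1 now gives the required map. □

With one more dimension, no order is large enough.

**Theorem 3.2.** *For every $\rho>1$ and every $n\ge3$, there is a strictly feasible $P_*$-map $F:R^n\to R^n$ of order $\rho$ that is continuous outside a two-dimensional affine plane and has no Minty solution of any order.*

**Proof.** Let
$$S=\{x:\ x_1+x_2+x_3=0,\ \ x_j=x_1+jx_2\ \ (4\le j\le n)\},\qquad V=S^\perp .$$
For large $t$, the vector $(t-(n-3),\ t-\sum_{j=4}^nj,\ t,\ 1,\dots,1)$ is a positive element of $V$.

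Any two coordinate functions are linearly independent on $S$. Hence a nonzero $d\in S$ has at most one zero entry, and a nonzero $y\in V$ has at least three nonzero entries. Thus $d\circ y$ is a nonzero vector with sum zero, and $\Psi_\rho(d\circ y)>0$. Compactness of the unit spheres gives (9).

Put $\delta=\theta/3$. Let $s^1,s^2,s^3$ be the points of $S$ whose first three coordinates are
$$(2\delta,\,-1-\delta,\,1-\delta),\qquad(1-\delta,\,2\delta,\,-1-\delta),\qquad(-1-\delta,\,1-\delta,\,2\delta),$$
and let $z^k=-e_k$. For $k\ne l$, the nonzero entries of $(s^k-s^l)\circ(z^k-z^l)$ are $1-\theta$ and $-(1+\theta)$. So (10) holds with equality.

Every $u\in S$ has $u_k\le0$ for some $k\le3$. The only nonzero entry of $(s^k-u)\circ z^k$ is then $u_k-2\delta<0$. Thus (11) fails for every $\sigma$, and Lemma 3.1 completes the proof. □

The last two examples depend on the values of $F$ at finitely many points of discontinuity. The next one cannot be repaired by changing $F$ on a null set, or by smoothing it within the $P_*$-maps.

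**Theorem 3.3.** *For every $\rho>1$ there is a strictly feasible $P_*$-map $F:R^3\to R^3$ of order $\rho$, equal to an affine strongly monotone map plus a constant jump across one Lipschitz surface, with the following properties.*

(a) *No map that agrees with $F$ on a dense subset of $R^3_+$ has a Minty solution of any order.*

(b) *$F$ is not the pointwise limit, on any dense subset of $R^3_+$, of a sequence of continuous $P_*$-maps on $R^3_+$, even if their orders are unbounded.*

**Proof.** Put $\delta=\theta/24$ and
$$G(x)=(x_2-x_3,\ x_3-x_1,\ x_1-x_2)-e,\qquad\Omega=\{x:\ e^{\mathrm T}x>12\delta\min\{\|x\|_\infty,1\}-6\delta\}.$$
The boundary of $\Omega$ is a Lipschitz graph in the direction $e$. For $0<\varepsilon\le1$ and $M=\max\{3,432\delta/\varepsilon\}$, define
$$F_0(x)=\begin{cases}G(x)+\varepsilon x+Me,&x\in\Omega,\\ G(x)+\varepsilon x,&x\notin\Omega .\end{cases}$$

We first verify (1). The linear part of $G$ is skew-symmetric, so only pairs $x\in\Omega$, $x'\notin\Omega$ need attention. Put $d=x-x'$, $t=\|d\|_\infty$ and $a=d\circ(F_0(x)-F_0(x'))$. Then $e^{\mathrm T}d\ge-12\delta\min\{t,1\}$, and so
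$$e^{\mathrm T}a\ge\varepsilon t^2-12\delta M\min\{t,1\}.$$
If $t>M/6$, the right side is nonnegative by the choice of $M$. If $t\le M/6$, every entry of $F_0(x)-F_0(x')$ is at least $M-3t\ge M/2$. Then $\theta\|a\|_1\ge\theta Mt/2=12\delta Mt$, and (8) gives (1).

Now consider the following four points.

| $x$ | $G(x)$ | signs of $F_0(x)$ | set of $u$ with $(x-u)\circ F_0(x)<0$ |
|---|---|---|---|
| $-\delta e$ | $-e$ | $(+,+,+)$ | $u>-\delta e$ |
| $-e/2$ | $-e$ | $(-,-,-)$ | $u<-e/2$ |
| $(\delta,\,2\delta-1,\,2\delta+1)$ | $(-3,\delta,-\delta)$ | $(-,+,-)$ | $u_1<\delta,\ u_2>2\delta-1,\ u_3<1+2\delta$ |
| $(0,\,-2,\,1+\delta)$ | $(-4-\delta,\delta,1)$ | $(-,+,+)$ | $u_1<0,\ u_2>-2,\ u_3>1+\delta$ |

The first point lies in $\Omega$ and the others lie outside $\overline\Omega$. Fix $\varepsilon$ so small that the signs are as shown. Since $F_0$ commutes with cyclic shifts of the coordinates, we may add the shifts of the last two rows. This gives eight points, and $F_0$ is continuous at each of them.

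The eight corresponding sets of $u$ cover $R^3$. Indeed, a point $u$ outside the first two has a negative coordinate and a coordinate that is at least $-1/2$. Hence there is an index $i$ with $u_i<0$ and $u_{i+1}\ge-1/2$, indices being taken modulo 3. After a cyclic shift, $i=1$. Then $u$ lies in the third set if $u_3<1+2\delta$, and in the fourth otherwise.

Put $F(x)=F_0(x-3e)$ and $X=[0,6]^3$. The translated points lie in the interior of $X$, and the first is strictly feasible. By continuity at these points, for every $u$ there is an open ball of points $x\in X$ on which
$$(x-u)\circ F(x)<0 .\tag{18}$$
This proves (a).

For (b), suppose that continuous $P_*$-maps converge to $F$ on a dense set $Y$. By compactness there is a finite set $Y_0\subset Y\cap X$ such that every $u\in X$ satisfies (18) for some $x\in Y_0$. We may assume that $F$ has no zero component on $Y_0$. Some member $F'$ of the sequence then has the same signs as $F$ on $Y_0$. By Lemma 2.2 there is $u=\Pi_X(u-F'(u))$, and $(x-u)\circ F'(u)\ge0$ for all $x\in X$. For a suitable $x\in Y_0$ we obtain $(x-u)\circ(F'(x)-F'(u))<0$, which is impossible for a $P_*$-map. □

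One might instead abandon the $P_*$-inequality at the jumps and fill them with convex hulls, that is, replace $F(u)$ by
$$\bigcap_{r>0}\overline{\operatorname{conv}}\,\{F(x):\|x-u\|<r\}.$$
This does not give a general existence theorem either. Let $\nu=(1,-1,1)$, $\varepsilon=\theta/6$ and $\zeta(x)=\varepsilon\max\{x_3-1,0\}$, and define
$$F(x)=\begin{cases}(-\varepsilon,-\varepsilon,2)-\nu,&\nu^{\mathrm T}x\le0,\\(\varepsilon,\varepsilon,2),&0<\nu^{\mathrm T}x\le\zeta(x),\\(-\varepsilon,-\varepsilon,2)+\nu,&\nu^{\mathrm T}x>\zeta(x).\end{cases}$$
Let $x$ lie in a later region than $x'$, and put $d=x-x'$. Then $F(x)-F(x')$ is either $2\nu$, in which case $\nu^{\mathrm T}d>0$, or $\nu+z$ with $\|z\|_\infty\le2\varepsilon$, in which case $\nu^{\mathrm T}d\ge-\varepsilon\|d\|_1$. So $a=d\circ(F(x)-F(x'))$ satisfies $e^{\mathrm T}a\ge-3\varepsilon\|d\|_1$ and $\|a\|_1\ge(1-2\varepsilon)\|d\|_1$. By (8), $F$ is a $P_*$-map of order $\rho$. It is strictly feasible at $(\varepsilon,2,2)$.

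Every convexified value $v$ has $v_3\ge1$, so a solution $u$ must have $u_3=0$. Near such a point only the first and third values of $F$ occur. Hence $v_1+v_2=-2\varepsilon<0$, and the convexified problem has no solution.

## 4. Conclusions

Strictly feasible monotone problems have Minty solutions without any continuity assumption. For $P_*$-maps of any order $\rho>1$ in $n\ge3$ variables, a bound on the dimension of the discontinuity set guarantees a Minty solution of finite order exactly when the bound is at most one. The best order valid for all $n$ is $\rho$ in dimension zero and $\rho^3$ in dimension one. Since $P_*$-maps belong to each of the three classes studied in [18], the examples limit all three existence theorems of that paper. Our positive results concern $P_*$-maps only. The example showing that $\rho^3$ is optimal uses a number of variables that grows as $\sigma\uparrow\rho^3$, and we have not determined the best order for a fixed $n$.
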